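\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\by{\boldsymbol{y}}
\def\bY{\boldsymbol{Y}}
\def\Res{\mathrm{Res}}
\def\Var{\mathrm{Var}}
\def\PnL{\mathrm{PnL}}

\begin{document}

\title{Hedging on Schr\"odinger bridge samples:\\
logarithmic sample complexity in regime models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hedging strategies are often trained on synthetic paths from a generator fitted to $M$ historical paths. We study how $M$ must grow with the number $N$ of trading dates. The historical paths are independent, and the law of the next increment is an unknown function of the date and of a known regime. The regime may depend on the whole past, and each of its values has probability at least $\pi$. Prices are martingales, with returns bounded in units of their volatility. We reweight the Schr\"odinger bridge time series generator by cross-fitting. Once $\pi M\geq C\ln(N/\pi)$, outside an event of small probability, the exact quadratic hedge of the synthetic market has an expected \emph{real} replication error at most $1+C/(\pi M)$ times the optimal one. This holds for each fixed square integrable path-dependent payoff, although the generated law may be almost singular to the true law. For fixed $\pi$, no method can improve the order $\ln N$ or the rate $1/M$ in general.

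The reweighting matters. On a trinomial random walk with unrestricted strategies, the unweighted generator fails for $M\ll N$, and its minimal entropy martingale correction fails for $M\ll\sqrt N$. Training on the historical paths alone fails for some linear payoff when $M\leq N/2$. We give extensions to markets with bounded Sharpe ratio, to Lipschitz convex risks with transaction costs and bounded turnover, and to smooth transition densities with continuous features.
\end{abstract}

\section{Introduction}

Deep hedging \cite{BGTW} needs many more scenarios than a market has ever produced. It is therefore run on the output of a generative model, such as a \emph{generative adversarial network} \cite{WKKK}, a \emph{signature-based autoencoder} \cite{BHL}, or the \emph{Schr\"odinger bridge for time series} (SBTS) of Hamdouche, Henry-Labord\`ere and Pham \cite{HHP}. The last of these estimates a path-dependent drift separately at each date, by kernel regression on $M$ historical paths. In the backtest of \cite{HHP}, a hedge trained on SBTS samples replicates a call option better than a hedge trained on the data from which these samples were made. Since a generator creates no information, it is natural to ask when this can happen, and how large the gain can be.

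The theory of SBTS has so far concentrated on the accuracy of the generator. Mazhar and Pham \cite{MP} prove finite-sample and adaptive guarantees for the drift estimator, and Sheng, Song and Sun \cite{SSS} study the convergence of the resulting scheme; see \cite{ABCP,DPZ} for benchmarks and extensions. Accuracy is expensive on long horizons: a squared error of order $1/M$ at each of $N$ dates adds up to a relative entropy of order $N/M$ on path space. An argument that goes through this divergence thus needs more paths than dates. Hashimoto, Hirano, Ozaki and Imajo \cite{HHOI} argue that realism is in any case not what drives hedging performance.

In this paper we prove that hedging can be learned from exponentially fewer paths. Our main setting is the one in which a kernel estimator with an indicator kernel is well specified: the law of the next increment depends on the past through a known regime with finitely many values, each of probability at least $\pi$. These laws are nonparametric, and those of different dates are unrelated. One may think of $M$ trading days observed at $N$ intraday dates, with arbitrary seasonality. The results are as follows.
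\begin{itemize}
\item \emph{Logarithmically many paths suffice} (Theorem \ref{thm:main}). We split the observations of each date and regime in two halves, and cancel the empirical drift of each half by tilting the \emph{other} half. For martingale prices with bounded standardized returns, and $\pi M\gtrsim\ln(N/\pi)$, the optimal quadratic hedge of the resulting SBTS market is optimal in the real market up to a factor $1+O(1/(\pi M))$. The payoff is only assumed square integrable, and the strategies are unrestricted. With a bounded Sharpe ratio, a similar estimate holds relative to the locally risk-minimizing hedge.
\item \emph{This is optimal} (Theorem \ref{thm:lower}). Already with two regimes, every method needs of order $\ln N$ paths, and suffers a relative excess error of order $1/(\pi M)$.
\item \emph{Standard procedures need polynomially many paths} (Theorem \ref{thm:toy}). On a trinomial walk, unrestricted training on unweighted SBTS samples inflates the error by a factor exponential in $N/M$. Passing to the minimal entropy martingale measure leaves a factor of order at least $N/M^2$ when $M\ll\sqrt N$. Training on history needs of order $N$ paths to cover linear payoffs, and exponentially many to cover all payoffs.
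\item \emph{Extensions.} Theorem \ref{thm:costs} gives logarithmic dependence on $N$ for Lipschitz convex risks with transaction costs, with any drift, against benchmarks of bounded turnover; it uses gradient training instead of exact optimization. Theorem \ref{thm:smooth} replaces the regimes by $m$ continuous features. For a scalar martingale with $\beta$-smooth transition densities bounded below, $N^a$ paths suffice when $2\beta>m+1$ and $a>(m+1)/(2\beta-m-1)$.
\end{itemize}
The mechanism is isolated in Theorem \ref{thm:transfer}. For a driftless generator, the squared \emph{bias} of the one-step laws is multiplied by $N$, while their \emph{variance} does not accumulate at all, even after optimizing over all strategies.

Several ingredients are known. Quadratic hedging by backward regression is due to F\"ollmer and Schweizer \cite{FS,Sch}, with a Monte Carlo version in \cite{PBS}. Imposing the martingale property on a sample goes back to \cite{Stu,DS}, and its link with control variates is explained in \cite{GY}. Buehler, Murray, Pakkanen and Wood \cite{BMPW} remove the drift of a simulator so that a deep hedger cannot exploit it. Splitting a sample to debias a control variate is the device of \cite{AW}, now called cross-fitting \cite{CCD}. In reinforcement learning, the law of total variance gives sharp bounds for the \emph{evaluation} of a fixed policy \cite{YW}, and the gain from recombining trajectories is studied in \cite{CR}. For \emph{optimization}, nearly horizon-free bounds are known when the transition law is the same at all dates \cite{ZJD}. When it depends on the date, general control problems with normalized total reward need a number of episodes linear in the horizon \cite{DMKV}. Our contribution is that hedging escapes this barrier, uniformly over payoffs.

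All our results are statistical. We assume that the historical paths are independent, so overlapping windows are not covered, and we ignore the errors of simulation and numerical optimization.

\section{Problem formulation}

Let $0=t_0<\dots<t_N$, and let $(X_{t_i})$ be an $\R^d$-valued time series with $X_0=0$. We denote its increments by $Y_i=X_{t_i}-X_{t_{i-1}}$, its history by $\bY_i=(Y_1,\dots,Y_i)$, the law of $\bY_N$ by $\mu$, and the law of $Y_{i+1}$ given $\bY_i=\by_i$ by $P_i(\by_i,\cdot)$. The data are $M$ independent paths $\bY^{(1)}_N,\dots,\bY^{(M)}_N$ with law $\mu$. The symbols $\P$ and $\E$ refer to the data, and $\E_\mu$ to a new path.

The returns of $q$ traded assets over $[t_i,t_{i+1}]$ are $r(Y_{i+1})$, for a known Borel map $r:\R^d\to\R^q$. For instance $r(y)=y$ for prices, and $r(y)=e^y-1$ for a log-price. A payoff is a Borel function $g\in L^2(\mu)$. A hedge consists of a premium $p\in\R$ and positions $\Delta_i(\bY_i)\in\R^q$ with square integrable one-period gains. As in \cite{HHP}, its replication error is
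\[
R(p,\Delta)=\E_\mu\big|\PnL^{p,\Delta}\big|^2,\qquad
\PnL^{p,\Delta}=p+\sum_{i=0}^{N-1}\Delta_i(\bY_i)\cdot r(Y_{i+1})-g(\bY_N).
\]

Let $b_i$ and $\Sigma_i$ be the mean and covariance of $r$ under $P_i(\by_i,\cdot)$. We omit the argument $\by_i$ from now on, and write $|a|_i^2=a^\top\Sigma_ia$. Except in Section \ref{sec:costs}, we assume:
\begin{itemize}
\item[\bf(D)] $\Sigma_i$ is finite and invertible, and $b_i^\top\Sigma_i^{-1}b_i\leq\Theta/N$ for all dates and histories.
\end{itemize}
Thus $\Theta$ bounds the cumulative squared Sharpe ratio, and $\Theta=0$ is the martingale case. The least squares regression of $f\in L^2(P_i)$ on the returns reads
\[
f=Q_if+(A_if)\cdot r+f^\perp,\qquad A_if=\Sigma_i^{-1}P_i\big((r-b_i)f\big),\qquad Q_if=P_if-b_i\cdot A_if,
\]
where $f^\perp$ is orthogonal to $1$ and $r$. With $\Res_if=P_i\big((f^\perp)^2\big)$, we have
\begin{equation}\label{pyth}
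P_i(f^2)=(P_if)^2+|A_if|_i^2+\Res_if .
\end{equation}
These operators act on a function of $\by_{i+1}$ through its last variable. Our benchmark is the locally risk-minimizing hedge \cite{FS}:
\begin{equation}\label{FS}
V_N=g,\qquad V_i=Q_iV_{i+1},\qquad p^*=V_0,\qquad\Delta_i^*=A_iV_{i+1}.
\end{equation}
It is square integrable by \eqref{pyth} and (D). Since $-\PnL^{p^*,\Delta^*}=\sum_iV_{i+1}^\perp$ is a sum of martingale differences,
\[
R^*:=R(p^*,\Delta^*)=\sum_{i=0}^{N-1}\E_\mu\big[\Res_iV_{i+1}\big].
\]
We measure the distance to the benchmark by $D(p,\Delta)=\E_\mu|\PnL^{p,\Delta}-\PnL^{p^*,\Delta^*}|^2$. If $\Theta=0$, the $V^\perp_{i+1}$ are orthogonal to all trading gains, so that
\begin{equation}\label{excess}
R(p,\Delta)=R^*+D(p,\Delta),\qquad D(p,\Delta)=(p-p^*)^2+\sum_i\E_\mu|\Delta_i-\Delta_i^*|_i^2 ,
\end{equation}
and $R^*$ is the smallest possible replication error. In general, $\sqrt R\leq\sqrt{R^*}+\sqrt D$.

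A \emph{generator} is a family of probability kernels $\hat Q_i(\by_i,\cdot)$ built from the data, without knowledge of $g$. It is \emph{driftless} if $\hat Q_ir=0$ and $\hat Q_i(rr^\top)$ is invertible. Its \emph{synthetic hedge} is then \eqref{FS} computed in the synthetic market:
\begin{equation}\label{synth}
\hat V_N=g,\quad\hat V_i=\hat Q_i\hat V_{i+1},\quad\hat p=\hat V_0,\quad
\hat\Delta_i=\hat A_i\hat V_{i+1},\quad\mbox{where }\hat A_if=\hat Q_i(rr^\top)^{-1}\hat Q_i(rf).
\end{equation}
In words, $\hat\Delta_i(\by_i)$ is the position chosen by exact training on unlimited synthetic continuations of the observed history $\by_i$. The transfer problem is to bound the error of this hedge under the true law $\mu$.

\section{Solution to the transfer problem}

The next theorem needs no structure on $\mu$ beyond (D). We state it for signed kernels, because the proofs below modify the generator on an event of small probability.

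\begin{thm}\label{thm:transfer}
Assume {\rm(D)} and $N\geq1+8\Theta$. For $0\leq i<N$, let $\tilde Q_i$ and $\tilde A_i$ be random signed kernels, with values in $\R$ and $\R^q$, each of them independent of $(\tilde Q_l)_{l>i}$. Suppose that for all dates, histories and Borel functions $f\in L^2(P_i)$,
\begin{equation}\label{hyp}
\begin{gathered}
\E(\tilde Q_if-Q_if)^2\leq v\,\Res_if,\qquad
(\E\tilde Q_if-Q_if)^2\leq\frac BN\,\Res_if,\\
\E|\tilde A_if-A_if|_i^2\leq w\,\Res_if,
\end{gathered}
\end{equation}
where $\gamma:=v+4B\leq1/4$. Given $g\in L^2(\mu)$, set $\tilde V_N=g$, $\tilde V_i=\tilde Q_i\tilde V_{i+1}$ and $\tilde\Delta_i=\tilde A_i\tilde V_{i+1}$. Then
\[
\E\,D(\tilde V_0,\tilde\Delta)\;\leq\;36(1+\Theta)e^{1+8\Theta}\,(\gamma+w)\,R^*.
\]
\end{thm}

\begin{proof}
Let $e_i=\tilde V_i-V_i$, $\lambda=1+8\Theta$ and $\tau=\lambda/N\leq1$. We argue by backward induction; estimate \eqref{step} below also shows that each $\tilde V_i$ is defined almost everywhere and square integrable under $\P\otimes\mu$. Fix a history $\by_i$ and condition on $(\tilde Q_l)_{l>i}$, so that $\tilde V_{i+1}(\by_i,\cdot)$ is a fixed function. Denote this conditional expectation by $\E'$, and put
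\[
a=|A_ie_{i+1}|_i,\qquad\rho=\Res_ie_{i+1},\qquad\rho^*=\Res_iV_{i+1},\qquad\tilde\rho=\Res_i\tilde V_{i+1}\leq2\rho+2\rho^*.
\]
We have $e_i=P_ie_{i+1}-b_i\cdot A_ie_{i+1}+(\tilde Q_i-Q_i)\tilde V_{i+1}$. Splitting $\E'e_i^2$ into squared mean and variance, and using (D) and \eqref{hyp}, we get
\[
\E'e_i^2\leq\Big(|P_ie_{i+1}|+a\sqrt{\Theta/N}+\sqrt{B\tilde\rho/N}\Big)^2+v\tilde\rho .
\]
Since $(x+y)^2\leq(1+\tau)x^2+2y^2/\tau$, the right-hand side is at most
\[
(1+\tau)(P_ie_{i+1})^2+\frac4\lambda\big(\Theta a^2+B\tilde\rho\big)+v\tilde\rho
\;\leq\;(1+\tau)(P_ie_{i+1})^2+\frac{a^2}2+\gamma\tilde\rho .
\]
By \eqref{pyth}, $(P_ie_{i+1})^2=P_i(e_{i+1}^2)-a^2-\rho$. As $2\gamma\leq1/2$, we obtain
\begin{equation}\label{step}
\E'e_i^2+\tfrac12(a^2+\rho)\;\leq\;(1+\tau)P_i(e_{i+1}^2)+2\gamma\rho^*.
\end{equation}
Integrate under $\P\otimes\mu$, multiply by $(1+\tau)^i\in[1,e^\lambda]$, and sum over $i$. Since $e_N=0$, this gives
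\begin{equation}\label{energy}
\E e_0^2+\frac12\sum_i\E\E_\mu\big[|A_ie_{i+1}|_i^2+\Res_ie_{i+1}\big]\;\leq\;2\gamma e^\lambda R^*.
\end{equation}
The error in the position is $\delta_i=\tilde\Delta_i-\Delta_i^*=A_ie_{i+1}+(\tilde A_i-A_i)\tilde V_{i+1}$. Since $\tilde A_i$ is independent of $\tilde V_{i+1}$, \eqref{hyp} and \eqref{energy} yield
\begin{equation}\label{deltas}
\sum_i\E\E_\mu|\delta_i|_i^2\;\leq\;8\gamma e^\lambda R^*+4w(4\gamma e^\lambda+1)R^*\;\leq\;8(\gamma+w)e^\lambda R^*.
\end{equation}
Finally, write $r=(r-b_i)+b_i$. The terms $\delta_i\cdot(r(Y_{i+1})-b_i)$ are orthogonal under $\mu$, and $(\sum_i\delta_i\cdot b_i)^2\leq\Theta\sum_i|\delta_i|_i^2$ by (D). Hence
\begin{equation}\label{Dbound}
D(\tilde V_0,\tilde\Delta)\leq2e_0^2+4(1+\Theta)\sum_i\E_\mu|\delta_i|_i^2 ,
\end{equation}
and we conclude with \eqref{energy} and \eqref{deltas}.
\end{proof}

\begin{rem}\rm
The noise injected at date $i$ is $v$ times the residual variance of $\tilde V_{i+1}$, and this includes the noise of all later dates. There is no compounding, because taking the conditional expectation dissipates that same variance with coefficient one. Only the bias has to be small in terms of $N$.
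\end{rem}

\section{Generative learning}

We now construct a generator to which Theorem \ref{thm:transfer} applies. The assumptions are:
\begin{itemize}
\item[\bf(R)] There are known Borel maps $\phi_i$ on histories, with finitely many values, such that $P_i(\by_i,\cdot)=P_{i,\phi_i(\by_i)}$. Each value of $\phi_i(\bY_i)$ has probability at least $\pi$.
\item[\bf(B)] $|\Sigma_i^{-1/2}(r-b_i)|\leq\kappa$, $P_i$-almost surely.
\end{itemize}
The laws $P_{i,k}$ are unknown and otherwise arbitrary. A regime may encode the price level, a running maximum or a realized volatility, and neither the series nor the regime process has to be Markov. Note that (B) implies $1\leq q\leq\kappa^2$.

\subsection{Drift estimation}

Call a pair $(i,k)$ a \emph{cell}. Let $U^1_{i,k},U^2_{i,k},\dots$ be the increments $Y^{(m)}_{i+1}$ of the paths with $\phi_i(\bY_i^{(m)})=k$, listed in increasing order of $m$. We fix a cell and drop its indices. Given probability weights $\omega_j$ on these increments, the drift formula of \cite[Section 3]{HHP} becomes, for $t\in[t_i,t_{i+1})$ and $X_{t_i}=x_i$,
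\begin{equation}\label{drift}
\hat{\mathrm a}(t,x)=\frac{\sum_j\omega_j\,(x_i+U^j-x)F_j(t,x)}{(t_{i+1}-t)\sum_j\omega_jF_j(t,x)},\quad
F_j(t,x)=\exp\Big(\frac{|U^j|^2}{2(t_{i+1}-t_i)}-\frac{|x_i+U^j-x|^2}{2(t_{i+1}-t)}\Big).
\end{equation}
Up to a factor depending only on $t$, $F_j(t,X_t)$ is the density process of the Brownian bridge from $x_i$ to $x_i+U^j$, and $\hat{\mathrm a}=\nabla_x\ln\sum_j\omega_jF_j$. The diffusion $\d X_t=\hat{\mathrm a}(t,X_t)\d t+\d W_t$ is therefore the mixture of these bridges, and its increment over $[t_i,t_{i+1}]$ has law $\hat Q=\sum_j\omega_j\delta_{U^j}$.

\paragraph{Equal weights.} This is the Nadaraya--Watson estimator of \cite{HHP}, written for increments and with the indicator of the regime as kernel. We call it the \emph{plain} generator. It is unbiased but not driftless.

\paragraph{Cross-fitted weights.} Let $n=\lfloor\pi M/4\rfloor$, and split $U^1,\dots,U^{2n}$ into two consecutive batches of size $n$. For $s\in\{1,2\}$, let $P^s$ be the empirical law of batch $s$, let $b^s$ and $\Sigma^s$ be the mean and covariance of $r$ under $P^s$, and let $s'=3-s$. For $U^j$ in batch $s$, set
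\begin{equation}\label{weights}
\omega_j=\frac1{2n}\Big(1-(b^{s'})^\top(\Sigma^s)^{-1}\big(r(U^j)-b^s\big)\Big).
\end{equation}
Equivalently,
\begin{equation}\label{Qhat}
\hat Qf=\frac12\sum_{s=1}^2\big(P^sf-b^{s'}\cdot A^sf\big),\qquad A^sf=(\Sigma^s)^{-1}P^s\big((r-b^s)f\big).
\end{equation}
Since $A^s1=0$ and $A^s(a\cdot r)=a$, we have $\hat Q1=1$ and $\hat Qr=0$. The point of the construction is that the two factors of $b^{s'}\cdot A^sf$ are independent.

\subsection{Cross-fitted Schr\"odinger bridge algorithm}

\begin{algorithm}[H]
\DontPrintSemicolon
{\bf Input}: $M$ historical paths, the maps $\phi_i$, the bound $\pi$, and a history $\by_l$ (empty if $l=0$).\;
Compute the weights \eqref{weights} in every cell.\;
\For{$i=l,\dots,N-1$}{
Select the cell $(i,\phi_i(\by_i))$.\;
Run the diffusion with drift \eqref{drift} on $[t_i,t_{i+1}]$, and call its increment $y_{i+1}$.\;}
{\bf Return}: $\by_N$.
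\caption{Cross-fitted SBTS simulation}\label{algo}
\end{algorithm}

\medskip
Our main result is the following.

\begin{thm}\label{thm:main}
Assume {\rm(D)}, {\rm(R)}, {\rm(B)} and $N\geq\max(2,256\kappa^2\Theta)$. There are a constant $C$, depending only on $\kappa$ and $\Theta$, and an event $G$ with
\[
\P(G^c)\leq\frac{CN}\pi\,e^{-\pi M/C},
\]
on which Algorithm \ref{algo} defines a driftless generator. For every $g\in L^2(\mu)$, its synthetic hedge satisfies
\[
\E\big[1_G\,D(\hat p,\hat\Delta)\big]\;\leq\;C\Big(\frac1{\pi M}+\frac\Theta N\Big)R^*.
\]
In particular, if prices are martingales,
\[
\E\big[1_G\,R(\hat p,\hat\Delta)\big]\;\leq\;\Big(1+\frac C{\pi M}\Big)\min_{p,\Delta}R(p,\Delta).
\]
\end{thm}

\begin{proof}
We may assume that $n$ exceeds any given constant depending on $\kappa,\Theta$; otherwise enlarge $C$ and take $G=\emptyset$.

\emph{Step 1: independence of the cells.} Extend each list $(U^j_{i,k})_j$ to an infinite sequence by fresh draws from $P_{i,k}$. Condition on the data up to date $i$ and on the fresh draws of earlier dates. The regime of each path at date $i$ is then known. By (R), the sequences of date $i$ are independent, and the $k$-th is i.i.d.\ with law $P_{i,k}$. This conditional law is deterministic, so all the $U^j_{i,k}$ are independent, although the same $M$ paths serve at every date. Let $G_0$ be the event that each cell contains at least $2n$ real observations. There are at most $N/\pi$ cells, and the count in each is binomial with mean at least $\pi M\geq4n$. By Chernoff's bound,
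\begin{equation}\label{G0}
\P(G_0^c)\leq(N/\pi)e^{-\pi M/8}.
\end{equation}

\emph{Step 2: positivity.} Fix a cell. The weights are invariant under invertible linear changes of $r$, so we may assume $\Sigma=I$. Then $|b|\leq1/(16\kappa)$, $|r-b|\leq\kappa$ and $|r|\leq2\kappa$. Call batch $s$ \emph{good} if
\[
|b^s-b|\leq\frac1{16\kappa}\qquad\mbox{and}\qquad P^s\big((r-b)(r-b)^\top\big)\succeq\tfrac34I .
\]
We use two standard inequalities. The mean of $n$ independent centered vectors of norm at most $\kappa$ has norm above $x$ with probability at most $2e^{-nx^2/(2\kappa^2)}$ \cite{Pin}. If a sum of independent positive semidefinite $q\times q$ matrices of norm at most $K$ has expectation $\succeq\nu I$, then its least eigenvalue is below $(1-x)\nu$ with probability at most $qe^{-x^2\nu/(2K)}$, for $0<x<1$ \cite{Tro}. A batch is thus bad with probability at most $(q+2)e^{-n/(512\kappa^4)}$. Let $G$ be the event that $G_0$ holds and all batches are good. It has the stated probability.

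For a good batch, $\Sigma^s\succeq I/2$, $|b^s|\leq1/(8\kappa)$ and $|r-b^s|\leq2\kappa$. If both batches are good, then $2n\omega_j\in[\frac12,\frac32]$. Hence $\hat Q$ is a probability measure and $\hat Q(rr^\top)\succeq I/4$.

\emph{Step 3: verification of \eqref{hyp}.} Set $\tilde A^s=A^s$ if batch $s$ is good, and $\tilde A^s=A$ otherwise. Define $\tilde Q$ by \eqref{Qhat} with $\tilde A^s$ in place of $A^s$. Set $\tilde A=\hat A$ if both batches are good, and $\tilde A=A$ otherwise. These kernels are independent across dates by Step 1, and coincide with $\hat Q,\hat A$ on $G$. They agree with $Q,A$ on the span of $1$ and $r$. It is therefore enough to check \eqref{hyp} for $f$ with $Pf=0$, $P(rf)=0$ and $P(f^2)=1$, for which $Qf=0$ and $Af=0$.

Let $\|\cdot\|$ be the norm of $L^2(\P)$. Then
\[
\|P^sf\|=\frac1{\sqrt n},\quad\|P^s((r-b)f)\|\leq\frac\kappa{\sqrt n},\quad\|P^s(rf)\|\leq\frac{2\kappa}{\sqrt n},\quad\|b^s\|^2\leq\frac\Theta N+\frac{\kappa^2}n .
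\]
For a good batch, $|A^sf|\leq2|P^s((r-b)f)|+|P^sf|$. Hence $\|\tilde A^sf\|\leq3\kappa/\sqrt n$, and
\[
\|\tilde Qf\|\leq\frac{1+6\kappa^2}{\sqrt n}.
\]
Because $b^{s'}$ and $\tilde A^sf$ are independent,
\[
|\E\tilde Qf|=|b\cdot\E\tilde A^1f|\leq3\kappa\sqrt{\frac\Theta{Nn}} .
\]
If both batches are good, \eqref{weights} gives
\[
|\hat Af|\leq4|\hat Q(rf)|\leq2\sum_{s=1}^2\Big(|P^s(rf)|+8\kappa^2|b^{s'}|\,P^s|f|\Big).
\]
By independence again, $\|\tilde Af\|\leq8\kappa/\sqrt n+32\kappa^2\|b^1\|$. Thus \eqref{hyp} holds with $v\leq C/n$, $B=9\kappa^2\Theta/n$ and $w\leq C(1/n+\Theta/N)$. For $n$ large, $v+4B\leq1/4$, and our assumption on $N$ implies $N\geq1+8\Theta$. Theorem \ref{thm:transfer} now gives the bound on $D$, since $1_GD(\hat p,\hat\Delta)\leq D(\tilde V_0,\tilde\Delta)$. The last assertion follows from \eqref{excess}.
\end{proof}

\begin{rem}\label{rem:complexity}\rm
In the martingale case, Markov's inequality shows that, for $\varepsilon,\delta\in(0,1)$, we have $R(\hat p,\hat\Delta)\leq(1+\varepsilon)R^*$ with probability at least $1-\delta$ as soon as
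\[
M\geq\frac{C}\pi\Big(\ln\frac N{\pi\delta}+\frac1{\varepsilon\delta}\Big).
\]
One generator serves all payoffs, but the guarantee is for each payoff chosen independently of the data. If the regime is a function of the current price and the payoff is European, then $\hat\Delta_i$ is a function of the current price, and so belongs to the class of strategies used in \cite{HHP}.
\end{rem}

\section{Examples, optimality and transaction costs}

For $s\in(0,1)$, let $T_s$ be the law with mass $s/2$ at each of $\pm1$ and mass $1-s$ at $0$. In the first two subsections, $d=q=1$ and $r(y)=y$.

\subsection{Toy trinomial model}

Let the $Y_i$ be i.i.d.\ with the uniform law $T_{2/3}$. There is a single regime, and the generators treat each date separately, as before. We compare four ways of using the same data. Training is over all hedges, including path-dependent ones.

\begin{thm}\label{thm:toy}
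In {\rm(a)--(c)}, let $N\to\infty$ and $M/\ln N\to\infty$; the inequalities hold with probability tending to one.
\begin{itemize}
\item[\rm(a)] \emph{Cross-fitted generator.} For every $\varepsilon>0$ and every sequence of payoffs, $R\leq(1+\varepsilon)R^*$.
\item[\rm(b)] \emph{Plain generator.} For $g=X_{t_N}^2$, the minimizer of the synthetic replication error has $R\geq\frac12e^{N/(8M)}R^*$.
\item[\rm(c)] \emph{Entropic drift removal.} Replace the plain generator by the martingale law of least entropy relative to it. If $M=o(\sqrt N)$, the synthetic hedge of $g=X_{t_N}^2$ has $R\geq\frac N{100M^2}R^*$.
\item[\rm(d)] \emph{Historical paths.} Consider any training rule that uses the payoff only through its values on the $M$ historical paths. Every $K$-dimensional space of replicable payoffs contains some $g\neq0$ with $\E R\geq(1-M/K)\,\E_\mu[g^2]$, although $R^*=0$. The payoffs $\sum_ia_iX_{t_i}$ give $K=N$, and the space of all replicable payoffs gives $K=(3^N+1)/2$.
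\end{itemize}
\end{thm}

\begin{proof}
Assertion (a) follows from Remark \ref{rem:complexity}. For (b) and (c), let $\nu_i$ be the empirical law of the $M$ observations of $Y_i$. With probability at least $1-3N(2/3)^M\to1$, each $\nu_i$ charges all three points, so every real path is also a synthetic path. From $g=\sum_i(2X_{t_{i-1}}Y_i+Y_i^2)$, we get $p^*=2N/3$, $\Delta_i^*=2X_{t_i}$ and $R^*=2N/9$.

(b) Write $y^2=\alpha_i+\beta_iy+\epsilon_i(y)$, with $\epsilon_i$ orthogonal to $1$ and $y$ under $\nu_i$. For any hedge, $-\PnL^{p,\Delta}=Z_N$, where
\[
Z_0=\sum_i\alpha_i-p,\qquad Z_i=Z_{i-1}-\delta_iY_i+\epsilon_i(Y_i),\qquad\delta_i=\Delta_{i-1}-2X_{t_{i-1}}-\beta_i .
\]
In the synthetic market, the conditional mean of $Z_i^2$ is $\nu_i\big((Z_{i-1}-\delta_iy)^2\big)+\nu_i(\epsilon_i^2)$. It is minimal exactly for $\delta_i=\lambda_iZ_{i-1}$, where $\lambda_i=\nu_i(y)/\nu_i(y^2)$, and the minimum is a positive multiple of $Z_{i-1}^2$ plus a constant. By backward induction, the unique optimal hedge has $Z_0=0$ and $\delta_i=\lambda_iZ_{i-1}$; this is the feedback rule of \cite{Sch}. Thus
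\[
Z_i=(1-\lambda_iY_i)Z_{i-1}+\epsilon_i(Y_i).
\]
We now compute under $\mu$, by conditioning on $Y_i$. The variable $\E_\mu[Z_i|Y_i]$ is $Y_i^2$ plus an affine function of $Y_i$, so its variance is at least $2/9$. Therefore
\[
\Var_\mu Z_i\geq\big(1+\tfrac23\lambda_i^2\big)\Var_\mu Z_{i-1}+\tfrac29 .
\]
Iterate this, and use $|\lambda_j|\geq|\nu_j(y)|$ together with $\ln(1+2x/3)\geq x/2$ on $[0,1]$:
\[
\frac R{R^*}\geq\frac1N\sum_{i=1}^N\prod_{j>i}\big(1+\tfrac23\lambda_j^2\big)\geq\frac12\exp\Big(\frac12\sum_{j>\lceil N/2\rceil}\nu_j(y)^2\Big).
\]
The variables $\nu_j(y)^2$ are independent, with mean $2/(3M)$ and variance at most $2/M^2$. By Chebyshev's inequality, the last sum exceeds $N/(4M)$ with probability $1-O(1/N)$.

(c) By the chain rule, the entropy is minimized date by date, by exponential tilting of $\nu_i$. Let $u_+,u_0,u_-$ be the masses of $\nu_i$, and put $u=u_++u_-$ and $\eta=(\sqrt{u_+}-\sqrt{u_-})^2$. The tilted law is $T_{s_i}$ with $s_i=(u-\eta)/(1-\eta)$. We use this formula for all samples, with $s_i=0$ if $\eta=1$. Then
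\[
u-s_i\geq\eta(1-u)\geq\tfrac12(u_+-u_-)^2(1-u).
\]
Since $\E[(u_+-u_-)^2|u]=u/M$ and $\E[u(1-u)]=\frac29(1-\frac1M)$, we get $\E s_i\leq\frac23-\frac1{18M}$ for $M\geq2$. The synthetic hedge is $\hat p=\sum_is_i$ and $\hat\Delta=\Delta^*$. The $s_i$ are independent and lie in $[0,1]$, and $\sqrt N=o(N/M)$. Hence $p^*-\hat p\geq N/(20M)$ with probability tending to one, and \eqref{excess} gives the claim.

(d) Draw $g$ from the standard Gaussian law of the given space, equipped with the inner product of $L^2(\mu)$. Given the paths and the $M$ values of $g$, the covariance of $g$ is an orthogonal projection of rank at least $K-M$. The terminal wealth produced by the rule is conditionally independent of $g$, so its mean squared distance to $g$ is at least $K-M$. The mean of $\E_\mu[g^2]$ is $K$, and the claim follows by averaging. The space of all replicable payoffs has dimension $1+\sum_{i<N}3^i$.
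\end{proof}

\begin{rem}\rm
Assertion (d) covers the minimization of the empirical replication error with any architecture, penalty or stopping rule that is not tailored to the payoff. Assertion (a) holds although the generator is easy to tell from the truth. Indeed, its kernels are $T_{s_i}$, where by \eqref{Qhat} the $s_i$ are i.i.d.\ and $\sqrt n(s_i-2/3)$ converges in law to $\mathcal N(0,1/9)$. If $M=o(N)$, then $\sum_i(s_i-2/3)^2\to\infty$ in probability. The Hellinger affinity between the generated law and $\mu$ then tends to zero.
\end{rem}

\subsection{Lower bounds for all methods}

A \emph{method} is any possibly randomized rule that computes a hedge from the data, the regimes and the payoff. It need not involve a generator. Both terms in Remark \ref{rem:complexity} are needed.

\begin{thm}\label{thm:lower}
In each of the following cases there are regime maps with at most two values, and a payoff, with this property. For every method, some market satisfying {\rm(D)}, {\rm(R)}, {\rm(B)} with $\Theta=0$ and $\kappa=\sqrt3$ has $R^*>0$, and the stated inequality holds with probability at least $1/3$.
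\begin{itemize}
\item[\rm(a)] If $\pi=1/2$, $N$ is large and $1\leq M\leq(\ln N)/12$: \ $R\geq\frac{\sqrt N}{64}R^*$.
\item[\rm(b)] If $\pi\leq1/2$, $N\geq3$ and $\pi M\geq1$: \ $R\geq\big(1+\frac1{36\pi M}\big)R^*$.
\end{itemize}
\end{thm}

\begin{proof}
In both cases $Y_1$ is uniform on $[-1,1]$. Given $Y_1$, the other increments are independent, with law $T_{2/3}$ unless stated otherwise. By \eqref{excess}, any hedge satisfies
\begin{equation}\label{date1}
R-R^*\geq\tfrac23\,\E_\mu|\Delta_1(Y_1)-\Delta_1^*(Y_1)|^2 .
\end{equation}

(a) Cut $[-1,1]$ into $4M$ equal intervals, and call the one containing $Y_1$ the \emph{type} of the path. There are at most $16^M\leq N^{1/4}$ sets $S$ of $2M$ types. To each of them we assign its own block of $\ell\geq N^{3/4}/2$ dates in $\{3,\dots,N\}$. On the block of $S$, the regime records whether the type lies in $S$. If it does, the increments have law $T_{s(S)}$, where $s(S)\in\{1/3,2/3\}$. Take $g=Y_2\sum_{i\geq3}Y_i^2$. Then $R^*=\frac4{27}(N-2)$ and $\Delta_1^*=\E_\mu[\sum_{i\geq3}Y_i^2|Y_1]$.

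Draw the $s(S)$ independently and uniformly. At most $M$ types occur in the data, so we can choose, as a function of the observed types, a set $S_0$ containing none of them. Given the data and the other parameters, $s(S_0)$ is still uniform. Its two values yield functions $\Delta_1^*$ that differ by $\ell/3$ on a set of probability $1/2$. With conditional probability at least $1/2$, we thus have $\E_\mu|\Delta_1-\Delta_1^*|^2\geq\ell^2/72$. By \eqref{date1}, this implies $R\geq N^{3/2}/432\geq\sqrt NR^*/64$. Averaging over the parameters gives the required market.

(b) Let $E=\{Y_1>1-2\pi\}$ define the regime at date $2$, and let $Y_3$ have law $T_s$ on $E$. Here $s\in\{\frac12,\frac12+\epsilon\}$ and $\epsilon=1/(6\sqrt{\pi M})$. For $g=1_EY_2Y_3^2$, we have $\Delta_1^*=s1_E$ and $0<R^*\leq\pi/6$. The relative entropy between the two laws of the data is at most $4\pi M\epsilon^2=1/9$, so their total variation distance is below $1/4$ by Pinsker's inequality. Under one of them, $\E_\mu|\Delta_1-\Delta_1^*|^2\geq\pi\epsilon^2/4$ with probability at least $3/8$. Then $R-R^*\geq\epsilon^2R^*$ by \eqref{date1}.
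\end{proof}

\subsection{Application to deep hedging with transaction costs}\label{sec:costs}

We now assume only (R). A strategy is a vector $u=(u_1,\dots,u_K)$ of bounded nonnegative orders, where $u_\alpha$ is a function of the history at a fixed date $i(\alpha)$. Its risk is
\[
\mathcal R(u)=\E_\mu\big[\Lambda(\bY_N,u(\bY_N))\big].
\]
Here $\Lambda$ is Borel, $\Lambda(\cdot,0)$ is integrable, and $\Lambda(\by_N,\cdot)$ is convex and $L$-Lipschitz for the $\ell^1$ norm of $\R^K$. We suppose that $\inf\mathcal R>-\infty$, and put $\mathcal E(u)=\mathcal R(u)-\inf\mathcal R$.

The main example is the expected shortfall at level $a$ with proportional costs $c$, as in \cite{BGTW}. For a bounded price $S$, with purchases $u_i^+$, sales $u_i^-$ and a threshold $z=z^+-z^-$ chosen at date $0$, take
\[
\Lambda=z+\frac1{1-a}\Big(g-z-\sum_{i=0}^{N-1}\big[(u_i^+-u_i^-)(S_{t_N}-S_{t_i})-cS_{t_i}(u_i^++u_i^-)\big]\Big)_+ .
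\]
Then $K=2N+2$, and $L$ does not depend on $N$.

We train by $J=2n$ gradient steps, and use each historical increment in one step only. At step $j$, a history $\by_i$ is continued to a path $\xi^j(\by_i)$ by the bridge \eqref{drift}, with all the weight on $U^j$ in each cell. Starting from $u_\alpha^1=\Gamma/K$, set
\[
u_\alpha^{j+1}=u_\alpha^j(1-\eta\,\zeta_\alpha^j),\qquad
\zeta_\alpha^j(\by_{i(\alpha)})=\partial_\alpha\Lambda\big(\xi,u^j(\xi)\big)\ \mbox{ at }\ \xi=\xi^j(\by_{i(\alpha)}),
\]
where $\partial\Lambda$ is a measurable subgradient, and let $\bar u=\frac1J\sum_{j\leq J}u^j$. The update and its regret inequality come from \cite{CMS}. For related gradient methods with access to the true conditional laws, see \cite{ZJ}.

\begin{thm}\label{thm:costs}
Let $\Gamma>0$, $J\geq4(1+\ln K)$ and $\eta=L^{-1}\sqrt{(1+\ln K)/J}$. With $G_0$ as in \eqref{G0},
\[
\E\big[1_{G_0}\,\mathcal E(\bar u)\big]\;\leq\;\inf\Big\{\mathcal E(u):\sum_\alpha u_\alpha\leq\Gamma\Big\}+2L\Gamma\sqrt{\frac{1+\ln K}J}.
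\]
\end{thm}

\begin{proof}
Since $\mathcal E\geq0$, it suffices to bound $\E\,\mathcal E(\bar u)$ for the extended lists of Step 1 in the proof of Theorem \ref{thm:main}. Then $\xi^j(\by_i)$ has law $\mu(\cdot|\by_i)$ and is independent of $u^j$. Hence, given the earlier steps, the mean of $\zeta^j_\alpha$ is $\E_\mu[\partial_\alpha\Lambda(\bY_N,u^j(\bY_N))|\bY_{i(\alpha)}]$. By convexity, for any strategy $u$,
\begin{equation}\label{convex}
\E\,\mathcal R(\bar u)-\mathcal R(u)\leq\frac1J\,\E\E_\mu\sum_\alpha\sum_j\zeta_\alpha^j(u_\alpha^j-u_\alpha).
\end{equation}
Fix $\alpha$ and a history. As $|\eta\zeta_\alpha^j|\leq\eta L\leq1/2$, the iterates are positive. Using $\ln(1-x)\geq-x-x^2$ for $|x|\leq1/2$, we find
\[
\eta\sum_j\zeta_\alpha^ju_\alpha^j=u_\alpha^1-u_\alpha^{J+1},\qquad
-\eta\sum_j\zeta_\alpha^j\leq\ln\frac{u_\alpha^{J+1}}{u_\alpha^1}+J\eta^2L^2 .
\]
For $0\leq u_\alpha\leq\Gamma$ and $x>0$, we have $u_\alpha\ln(x/u_\alpha^1)-x\leq u_\alpha\ln K$. If $\sum_\alpha u_\alpha\leq\Gamma$, the double sum in \eqref{convex} is therefore at most $\Gamma(1+\ln K)/\eta+J\eta L^2\Gamma$. This is the claim.
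\end{proof}

\section{Further results for continuous features}

The gain over $N$ does not depend on having finitely many regimes. Let $d=q=1$ and $r(y)=y$, and replace (R) and (B) by:
\begin{itemize}
\item[\bf(S)] There are known features $\phi_i(\bY_i)\in[-1,1]^{m_i}$, with $0\leq m_i\leq m$, such that $P_i(\by_i,\cdot)$ has a centered density $\psi_i(\cdot|\phi_i(\by_i))$ on $[-1,1]$. Both $\psi_i$ and the density of $\phi_i(\bY_i)$ lie between $1/C_0$ and $C_0$. The function $(z,y)\mapsto\psi_i(y|z)$ has $\beta$-H\"older norm at most $C_0$.
\end{itemize}
For instance, the features may be the last $\min(i,m)$ increments. Their density is then automatically bounded above and below.

Cut $[-1,1]$ into $L$ equal intervals, and the feature space into the corresponding cubes. Let $\mathcal V\subset L^2([-1,1])$ be the space of piecewise polynomials of degree at most $\lceil\beta\rceil$, and let $\mathcal V_0\subset\mathcal V$ be the subspace orthogonal to $1$ and $y$. Denote by $\Pi$ the orthogonal projection onto $\mathcal V_0$, and by $\Pi(y,y')$ its kernel. Let $e(z)$ be the vector of monomials of degree at most $\lceil\beta\rceil$ in the rescaled coordinates of the cube containing $z$. With $z_j=\phi_i(\bY_i^{(j)})$, define
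\begin{equation}\label{smoothgen}
\hat\psi_i(y|z)=\frac12+e(z)^\top H^{-1}\sum_je(z_j)\,\Pi(y,Y_{i+1}^{(j)}),\qquad H=\sum_je(z_j)e(z_j)^\top,
\end{equation}
where the sums run over the $z_j$ in the cube of $z$. This function has mass one and mean zero. When it is positive, it defines a driftless generator, whose bridge is \eqref{drift} with integrals in place of sums.

\begin{thm}\label{thm:smooth}
Fix $m$, $C_0$, $\beta>(m+1)/2$ and $a>\frac{m+1}{2\beta-m-1}$. Let $M=\lceil N^a\rceil$ and $L=\lceil N^\theta\rceil$, where $\frac{1+a}{2\beta}<\theta<\frac a{m+1}$. For every $\varepsilon>0$, with probability tending to one as $N\to\infty$, \eqref{smoothgen} defines a driftless generator whose synthetic hedge satisfies $R\leq(1+\varepsilon)R^*$. The convergence is uniform over all $\mu$ satisfying {\rm(S)} and all $g\in L^2(\mu)$.
\end{thm}

\begin{proof}
Constants depend only on $m,\beta,C_0$. Put $n=ML^{-m}$. By the choice of $\theta$, both $L/n$ and $MNL^{-2\beta}$ decay like powers of $N$.

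\emph{Step 1: reduction to a polynomial model.} In each cube, take the Taylor polynomial in $z$ of $\psi_i$, of degree $\lceil\beta\rceil-1$, and project it onto $\mathcal V$ in the variable $y$. The result $\psi_i^\circ$ has mass one and mean zero. The projection is bounded in the uniform norm, so $|\psi_i^\circ-\psi_i|\leq CL^{-\beta}$. For large $N$, these densities define a law $\mu^\circ$, and the entropy of $\mu$ relative to $\mu^\circ$ is at most $CNL^{-2\beta}$. By Pinsker's inequality, drawing the data from $\mu^\circ$ instead of $\mu$ changes all probabilities by at most $C\sqrt{MN}L^{-\beta}\to0$.

Under $\mu$, we have $\E H\succeq2cnI$ in every cube, for some $c>0$. By the matrix inequality recalled above, $H\succeq cnI$ in all cubes and at all dates, outside an event of probability at most $CNL^me^{-n/C}\to0$. From now on the data are drawn from $\mu^\circ$, while hedges are still evaluated under $\mu$. Set $\tilde\psi_i=\hat\psi_i$ if $H\succeq cnI$ in all cubes of date $i$, and $\tilde\psi_i=\psi_i^\circ$ otherwise. Let $\tilde Q_i$ be the corresponding kernel.

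\emph{Step 2: one date.} Let $\mathcal G_i$ be generated by the data up to date $i$. Least squares reproduces polynomials, and $\psi_i^\circ=\frac12+\Pi\psi_i^\circ$. Hence, in each cube, $\tilde\psi_i-\psi_i^\circ=e(z)^\top\chi(y)$, where $\chi=0$ in the second case of Step 1, and otherwise
\[
\chi=H^{-1}\sum_je(z_j)\Big(\Pi(\cdot,Y^{(j)}_{i+1})-\E\big[\Pi(\cdot,Y^{(j)}_{i+1})\big|\mathcal G_i\big]\Big).
\]
Given $\mathcal G_i$, these vectors are centered and independent across cubes. For a vector $F$ of elements of $\mathcal V_0$, the conditional variance of $\langle\chi,F\rangle$ is at most
\[
C\|F\|_2^2\sum_j|H^{-1}e(z_j)|^2=C\|F\|_2^2\,\mathrm{tr}\,H^{-1}\leq\frac{C_1}n\|F\|_2^2 .
\]
Thus the collection $\chi_i$ of all the vectors of date $i$ has conditional covariance at most $(C_1/n)I$.

At a fixed point $(z,y)$, $\tilde\psi_i-\psi_i^\circ$ is a sum of conditionally independent centered terms bounded by $CL/n$, with total variance at most $CL/n$. A polynomial of bounded degree on a box is controlled by its values on a grid of bounded size. Bernstein's inequality therefore shows that $\tilde\psi_i\geq1/(2C_0)$ everywhere and at all dates, outside an event of probability at most $CNL^{m+1}e^{-n/(CL)}\to0$.

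Let $\tilde A_if=\tilde Q_i(yf)/\tilde Q_i(y^2)$ if this lower bound holds at date $i$, and $\tilde A_i=A_i$ otherwise. These operators agree with $A_i$ on affine functions. Since $P_i(yf^\perp)=0$,
\[
\E|\tilde A_if-A_if|_i^2\leq C\,\E\big((\tilde Q_i-P_i)(yf^\perp)\big)^2\leq C\big(n^{-1}+L^{-2\beta}\big)\Res_if .
\]

\emph{Step 3: decoupling the dates.} Let $\chi_i'$ be centered Gaussian vectors with covariance $(C_1/n)I$, independent of each other and of the data. Let $Q_i'$ be the signed kernel with density $\psi_i^\circ+e^\top\chi_i'$. We claim that, for a fixed history, the second moments of
\[
\tilde Q_0\cdots\tilde Q_{N-1}g-p^*\qquad\mbox{and}\qquad\tilde A_i\tilde Q_{i+1}\cdots\tilde Q_{N-1}g-\Delta_i^*
\]
can only increase when every $\tilde Q_l$ is replaced by $Q_l'$. Make the replacements one at a time, starting from $l=N-1$. At step $l$, the expression is affine in the finite-dimensional vector $\chi_l$, with coefficients that are measurable with respect to $\mathcal G_l$ and $(\chi'_{l'})_{l'>l}$. Given these, $\chi_l$ and $\chi_l'$ are centered and $\chi_l'$ has the larger covariance. This proves the claim.

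The kernels $Q_i'$ and $\tilde A_i$ have the independence required in Theorem \ref{thm:transfer}. As $\psi_i\geq1/C_0$, we have $\|\Pi f\|_2^2\leq C_0\Res_if$, so $\Var(Q_i'f)\leq(C/n)\Res_if$. As $\psi_i^\circ-\psi_i$ is orthogonal to $1$ and $y$, we also have $(\E Q_i'f-Q_if)^2\leq CL^{-2\beta}\Res_if$. Hence \eqref{hyp} holds with $v+B+w\leq C(n^{-1}+NL^{-2\beta})$. By the claim, estimates \eqref{energy} for $\E e_0^2$ and \eqref{deltas} for the positions pass to the kernels $\tilde Q_i$. Then \eqref{Dbound} gives
\[
\E\,D(\tilde V_0,\tilde\Delta)\leq C\big(n^{-1}+NL^{-2\beta}\big)R^*=o(1)\,R^*.
\]
With probability tending to one, $(\tilde V_0,\tilde\Delta)$ is the synthetic hedge of \eqref{smoothgen}. We conclude by \eqref{excess} and Markov's inequality.
\end{proof}

\begin{rem}\rm
One can take $a<1$ as soon as $\beta>m+1$, and $a$ can be arbitrarily small for smooth enough densities. We do not know whether the exponent in Theorem \ref{thm:smooth} is optimal.
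\end{rem}

\end{document}
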